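\documentclass[11pt, a4paper]{article}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{tcolorbox}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\HN}{\mathcal{N}_h}
\newcommand{\Nuc}{\mathcal{N}}
\newcommand{\HV}{\mathcal{V}_h}
\newcommand{\PeqNP}{\mathrm{P}=\mathrm{NP}}
\DeclareMathOperator{\excess}{excess}
\DeclareMathOperator{\tsp}{tsp}
\DeclareMathOperator{\dem}{dem}

\title{Player-Wise Approximation of the Happy~Nucleolus\\ in Metric Vehicle~Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

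\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors and assuming $\mathrm{P}\neq\mathrm{NP}$, how well the \emph{happy nucleolus} of a metric vehicle routing game can be approximated in polynomial time. An $\alpha$-approximation charges no coalition more than its cost, and charges every single player at least a $\frac1\alpha$ fraction of its entry in the happy nucleolus. For $n$ players and unconstrained tours, the best possible ratio is $\Theta(\log n)$. If a tour contains at most $Q$ players, where $Q$ is part of the input, it is $\Theta(\sqrt Q)$ under capacity constraints and exactly $Q$ under arbitrary constraints. In particular, the constant-factor approximation asked for by Ebert and Ellerbrock \cite{EE25} does not exist in this sense. We also rule out two-sided player-wise guarantees with any factor.

Our algorithms are combinatorial and take cubic time. The logarithmic guarantee comes from a structural theorem that bounds each entry of a prekernel allocation by the density of single-linkage clusters. It also applies to the classical nucleolus of metric traveling salesman games and Steiner tree games.
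\end{abstract}

\section{Introduction}

We consider the problem of sharing the cost of a delivery service among its customers.

\begin{definition}[Cooperative game]
A \emph{cooperative game} $(P,c)$ consists of a set $P$ of $n$ \emph{players} and costs $c(S)\in\bR$ for all \emph{coalitions} $S\subseteq P$, where $c(\emptyset)=0$. It is \emph{monotone} if $S\subseteq T$ implies $c(S)\le c(T)$.
\end{definition}

For a \emph{cost allocation} $y\in\bR^P$, let $y(S)\coloneqq\sum_{p\in S}y_p$ and $\excess(S,y)\coloneqq c(S)-y(S)$. We call $y$ \emph{happy} if no excess is negative, and write $\HV$ for the largest total value $y(P)$ of a happy allocation. The \emph{core} is the set of happy allocations with $y(P)=c(P)$.

\begin{definition}[Nucleolus \cite{Sch69}, happy nucleolus \cite{BETV24}]
Sort the excesses of all coalitions in non-decreasing order. The \emph{nucleolus} $\Nuc$ makes this vector lexicographically largest subject to $y(P)=c(P)$. The \emph{happy nucleolus} $\HN$ does so subject to $y(P)=\HV$.
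\end{definition}

Both are unique, $\HN$ is happy, and $\Nuc=\HN$ whenever the core is non-empty.

\begin{definition}[Metric vehicle routing game]
We are given a \emph{depot} $d$, a metric $w$ on $P\cup\{d\}$ in which distance zero is allowed, and a family of coalitions called \emph{tours} that contains all singletons and is closed under taking subsets. Let $\tsp(S)$ be the length of a shortest closed walk through $S\cup\{d\}$. The cost $c(S)$ is the minimum of $\sum_i\tsp(T_i)$ over all partitions of $S$ into tours $T_i$.

The game is \emph{uncapacitated} if every coalition is a tour. It is \emph{capacitated} if there are demands $\dem(p)\geq0$ and bounds $B$ and $Q$ such that $T$ is a tour iff $\dem(T)\le B$ and $|T|\le Q$.
\end{definition}

If only a weight bound $B$ is given, we take for $Q$ the largest number of players that fit into one vehicle. Uncapacitated games are also known as traveling salesman games. Every metric vehicle routing game is monotone, and $y$ is happy iff $y(T)\le\tsp(T)$ for all tours $T$.

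The happy nucleolus solves a maximization problem over the happy allocations. As usual, we require an approximate solution to be feasible, and we ask for the guarantee to hold for every player.

\begin{definition}[Player-wise approximation]\label{def:apx}
An \emph{$\alpha$-approximation} of $y\in\bR^P$ is a happy allocation $z$ with $z_p\ge y_p/\alpha$ for all $p\in P$.
\end{definition}

The only $1$-approximation of $\HN$ is $\HN$ itself. In a monotone game, an $\alpha$-approximation $z$ of $\HN$ cannot overcharge much either: since $z(P)\le\HV$, the players with $z_p>\HN(p)/\varepsilon$ account for at most an $\varepsilon$ fraction of the total value of $\HN$. We will see that no efficient algorithm can bound this overcharging for \emph{all} players unless $\PeqNP$.

\subsection{Related Work and Our Results}

Blauth, Ellerbrock, Traub and Vygen \cite{BETV24} introduced the happy nucleolus and computed it in polynomial time for set covering games. This covers vehicle routing with constant $Q$, by listing all tours. For larger tours, Ebert and Ellerbrock \cite{EE25} designed a heuristic; see \cite{GJV96,EGV04} for earlier computational work on the nucleolus. They also showed how to approximately solve the separation problem in the scheme of Maschler, Peleg and Shapley \cite{MPS79}. As they point out, errors may accumulate over the iterations of that scheme, so this does not approximate the allocation itself. They ask whether a constant-factor approximation of the happy nucleolus is possible, in particular for vehicle routing. Other work on this separation problem \cite{KT20,EE26} has led to exact algorithms for special classes of games.

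The nucleolus can be computed efficiently for tree games \cite{Meg78}, but is NP-hard for spanning tree games \cite{FKK98}. Its entries are hard to approximate in weighted voting games \cite{EGGW09}. For traveling salesman games, the known guarantees concern the total value of a happy allocation \cite{FFHK98,BBBB25} and not the shares of individual players. Aziz et al.\ \cite{ACG16} evaluated proxies for the Shapley value of these games and proved inapproximability for general, non-metric distances. We are not aware of a previous polynomial-time algorithm for the (happy) nucleolus of general metric routing or Steiner tree games with a non-trivial player-wise guarantee.

Our main result gives the right order of approximability for three models of tour constraints.

\begin{theorem}\label{thm:main}
Consider the happy nucleolus of metric vehicle routing games.
\begin{enumerate}[label=(\alph*)]
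\item For uncapacitated games, a $4\ln(n+1)$-approximation can be computed with $\mathcal O(n^3)$ arithmetic operations. Unless $\PeqNP$, no polynomial-time algorithm achieves ratio $\frac13\ln n$.
\item For capacitated games, an $8\sqrt Q$-approximation can be computed with $\mathcal O(n^3)$ arithmetic operations. Unless $\PeqNP$, no polynomial-time algorithm achieves a ratio below $\frac12\sqrt Q$, even if all demands are zero.
\item If the tours are arbitrary but contain at most $Q$ players, then $z_p=c(\{p\})/Q$ is a $Q$-approximation. Unless $\PeqNP$, no polynomial-time algorithm achieves a ratio below $Q$, even if the tours are defined by pairwise conflicts between players.
\end{enumerate}
In the lower bounds, $Q$ is part of the input. They hold even if the guarantee is only required for large $n$ or $Q$, and only for games with non-empty core.
\end{theorem}

Since the hard instances have a non-empty core, the lower bounds carry over to the nucleolus. The algorithm in (a) also approximates the nucleolus, whether or not the core is empty, and it extends to Steiner tree games and to routing with several depots (Theorem~\ref{thm:network}).

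The question in \cite{EE25} does not fix a notion of approximation. Our second theorem excludes two natural alternatives to Definition~\ref{def:apx}.

\begin{theorem}\label{thm:twosided}
The following holds for uncapacitated metric vehicle routing games with non-empty core.
\begin{enumerate}[label=(\alph*)]
\item It is NP-hard to decide whether $\HN(p)=0$ for a given player $p$. Hence it is NP-hard to compute $z$ with $\HN/\alpha\le z\le\alpha\,\HN$, for any finite $\alpha$.
\item Unless $\PeqNP$, for no fixed $\varepsilon>0$ can a vector $z\in\bR^P$ with $\|z-\HN\|_1\le(1-\varepsilon)\HV$ be computed in polynomial time.
\end{enumerate}
\end{theorem}

The zero vector has error $\HV$, so (b) is tight. The situation is better for points in the unit square and small vehicles without demands, where a simple distance tariff has small $\ell_1$ error (Corollary~\ref{cor:plane}).

Our algorithms do not imitate the sequence of linear programs that defines $\HN$, so there are no errors to accumulate. Apart from happiness, they use only that $\HN$ balances excesses between any two players (Section~\ref{sec:balance}). The key step, in Section~\ref{sec:uncap}, is that a high share propagates along a run of Prim's algorithm with a loss that does not grow with the number of steps. Section~\ref{sec:cap} treats capacities. In Section~\ref{sec:hard}, we construct games in which one of many groups of players pays a large part of the cost, and it is NP-hard to name even one group that is not this one.

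Several tools are borrowed. Sharing the widths of moats around clusters goes back to \cite{FFHK98,JV01}, and repeatedly removing a densest set is the method behind egalitarian allocations \cite{Fuj80,DR89}. The packing argument in Lemma~\ref{lem:happy} is familiar from insertion heuristics and online Steiner trees \cite{RSL77,IW91}. Lemma~\ref{lem:exclude} adapts the left-set technique of Ogiwara and Watanabe \cite{OW91}. Coordinate-wise approximation of lexicographically fair vectors was studied in another setting by Kleinberg, Rabani and Tardos \cite{KRT01}.

\section{Pairwise Balanced Allocations}\label{sec:balance}

For distinct players $p,q$, let
\[
\sigma_{pq}(y)\ \coloneqq\ \min\{\excess(S,y): p\in S,\ q\notin S\}\enspace.
\]
We call $y$ \emph{pairwise balanced} if $\sigma_{pq}(y)=\sigma_{qp}(y)$ for all $p\neq q$. This is the defining property of the prekernel \cite{DM65,MPS79}, with the total value left open. The following facts are standard.

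\begin{lemma}\label{lem:basic}
Let $(P,c)$ be a cooperative game.
\begin{enumerate}[label=(\roman*)]
\item $\Nuc$ and $\HN$ are pairwise balanced.
\item If $y$ is pairwise balanced and $c((S\setminus\{q\})\cup\{p\})\le c(S)+\delta$ for all $S$ with $q\in S$ and $p\notin S$, then $y_p\le y_q+\delta$.
\item If the game is monotone, every happy $y$ with $y(P)=\HV$ is nonnegative.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\sigma_{pq}<\sigma_{qp}$, move $\frac13(\sigma_{qp}-\sigma_{pq})$ from $y_p$ to $y_q$. All excesses that change end up above the old value of $\sigma_{pq}$. Before, none of them was below this value and at least one attained it. So the sorted excess vector increases lexicographically.

(ii) Exchanging $q$ for $p$ in a coalition that attains $\sigma_{qp}$ shows $\sigma_{pq}\le\sigma_{qp}+\delta+y_q-y_p$.

(iii) By monotonicity, replacing negative entries by zero preserves happiness.
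\end{proof}

Replacing $q$ by $p$ in a closed walk adds at most $2w(p,q)$ to its length. In uncapacitated games, and in capacitated games with $\dem(p)\le\dem(q)$, this turns tours into tours. In these cases, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:swap}
\HN(p)\ \le\ \HN(q)+2w(p,q)\enspace.
\end{equation}

\section{Routing Without Capacities}\label{sec:uncap}

The results of this section need only two properties of the cost function besides monotonicity.

\begin{definition}[Network game]
A monotone game $(P,c)$ is a \emph{network game} for a metric $w$ on $P\cup\{d\}$ if for all $S\subseteq P$, $p\in P$ and $q\in S\cup\{d\}$,
\begin{equation}\label{eq:network}
\tsp(S)\ \le\ c(S)\qquad\text{and}\qquad c(S\cup\{p\})\ \le\ c(S)+2w(p,q)\enspace.
\end{equation}
\end{definition}

Uncapacitated vehicle routing games are network games. So are their variants with several depots, where every vehicle returns to its own depot; here $w$ is obtained by contracting the depots. In a \emph{Steiner tree game}, $c(S)$ is the minimum length of a tree that connects $S\cup\{d\}$ in a given graph and may use any of its vertices. This is a network game with $w$ equal to half the shortest-path distance.

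\begin{theorem}\label{thm:network}
Given the metric $w$ of a network game, one can compute with $\mathcal O(n^3)$ arithmetic operations an allocation that is a $4\ln(n+1)$-approximation of every pairwise balanced $y$ with $y(P)\le c(P)$. In particular, it is a $4\ln(n+1)$-approximation of both $\Nuc$ and $\HN$.
\end{theorem}

\subsection{Bounding the Shares by Cluster Density}

For $A\subseteq P$ and $r\ge0$, consider the graph on $A\cup\{d\}$ in which points at distance at most $r$ are adjacent. The connected components that do not contain $d$ are the \emph{$r$-clusters} of $A$. For $X\subseteq A$, we define
\[
m_A(X)\ \coloneqq\ \int_0^\infty\big|\{C\subseteq X: C\text{ is an $r$-cluster of }A\}\big|\,\mathrm dr\enspace,
\qquad
\rho(A)\ \coloneqq\ \max_{\emptyset\neq X\subseteq A}\frac{m_A(X)}{|X|}\enspace.
\]
One can think of $m_A(X)$ as the cost of connecting $X$ to the rest of $A\cup\{d\}$. The next theorem bounds the shares in $A$ by the geometry of $A\cup\{d\}$ alone, regardless of where the other players are.

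\begin{theorem}\label{thm:density}
In a network game, let $y$ be pairwise balanced with $y(P)\le c(P)$. Then $y_p\le4\rho(A)$ for all $A\subseteq P$ and all $p\in A$.
\end{theorem}

For the proof, fix $p\in A$ and run Prim's algorithm on $A\cup\{d\}$, starting at $p_1\coloneqq p$. That is, $p_{j+1}$ is a point closest to $Z_j\coloneqq\{p_1,\dots,p_j\}$ among those outside $Z_j$, and it is attached to $Z_j$ by a shortest edge. We stop when we reach the depot, say $p_{k+1}=d$.

\begin{lemma}\label{lem:prim}
Let $j\le k$, and let $S\subseteq P$ with $p_{j+1}\in S\cup\{d\}$. Then
\[
c(S\cup Z_j)\ \le\ c(S)+2\rho(A)\cdot|Z_j\setminus S|\enspace.
\]
\end{lemma}

\begin{proof}
Let $X\coloneqq Z_j\setminus S$. In the complete graph on $Z_{j+1}$, contract $Z_{j+1}\setminus X\subseteq S\cup\{d\}$ to a root, and let $F$ be a minimum spanning tree of the resulting graph. If we add the players of $X$ to $S$ one by one, parents before children, then \eqref{eq:network} yields $c(S\cup X)\le c(S)+2w(F)$. It remains to show $w(F)\le m_A(X)$.

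Fix $r\geq0$, and let $\Gamma$ be the graph on $Z_{j+1}$ formed by the edges of length at most $r$. By Kruskal's algorithm, the number of edges of $F$ longer than $r$ equals the number of components of $\Gamma$ contained in $X$. We claim that every such component $K$ is an $r$-cluster of $A$. Integrating over $r$ then finishes the proof.

Suppose not. Then some $p_i\in K$ is within distance $r$ of a point of $(A\cup\{d\})\setminus Z_{j+1}$. Hence $p_{i+1},\dots,p_{j+1}$ were all attached by edges of length at most $r$. Let $h\le i$ be the largest index such that $p_h$ was attached by a longer edge, or $h=1$ if there is none. No edge of length at most $r$ leaves $\{p_1,\dots,p_{h-1}\}$. So each of $p_{h+1},\dots,p_{j+1}$ is adjacent in $\Gamma$ to an earlier point with index at least $h$. This puts $p_i$ and $p_{j+1}$ into the same component, contradicting $p_{j+1}\notin X$.
\end{proof}

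\begin{proof}[Proof of Theorem~\ref{thm:density}]
Write $\rho\coloneqq\rho(A)$ and suppose that $y_p>4\rho$. We show by induction on $j=1,\dots,k$ that
\begin{equation}\label{eq:high}
y_v\ \ge\ y_p-2\rho\qquad\text{for all }v\in Z_j\enspace.
\end{equation}
This is clear for $j=1$. Assume it for some $j\le k$, and let $q\coloneqq p_{j+1}$. Then every player in $Z_j$ pays more than $2\rho$. For every coalition $S$ with $p\notin S$ and $q\in S\cup\{d\}$, Lemma~\ref{lem:prim} therefore gives
\begin{equation}\label{eq:absorb}
\excess(S\cup Z_j,y)\ \le\ \excess(S,y)-\sum_{v\in Z_j\setminus S}(y_v-2\rho)\ \le\ \excess(S,y)-(y_p-2\rho)\enspace.
\end{equation}
If $j<k$, then $q$ is a player, and we choose $S$ to attain $\sigma_{qp}(y)$. The coalition $(S\cup Z_j)\setminus\{q\}$ contains $p$ but not $q$. By monotonicity and \eqref{eq:absorb},
\[
\sigma_{pq}(y)\ \le\ \excess(S\cup Z_j,y)+y_q\ \le\ \sigma_{qp}(y)-(y_p-2\rho)+y_q\enspace.
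\]
As $y$ is pairwise balanced, $y_q\ge y_p-2\rho$, which completes the induction.

For $j=k$ we have $q=d$, so \eqref{eq:absorb} applies to every $S$ with $p\notin S$. Thus every coalition of minimum excess contains $p$. In particular, $\emptyset$ is not such a coalition, and the minimum excess is negative. Take a coalition of minimum excess. It is not $P$ because $y(P)\le c(P)$, so it misses some player $v$. Then $\sigma_{vp}(y)=\sigma_{pv}(y)$ is the minimum excess, and it is attained by a coalition without $p$. This is a contradiction.
\end{proof}

\subsection{The Algorithm}

Theorem~\ref{thm:density} lets us choose a different set $A$ for each player. The algorithm in Figure~\ref{fig:alg} chooses these sets so that the resulting bounds are almost happy. Let $H\coloneqq\sum_{j=2}^{n+1}\frac1j\le\ln(n+1)$.

\begin{figure}[ht]
\begin{tcolorbox}[colback=gray!10, colframe=gray!50, boxrule=1.5pt]
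\begin{description}
\item[Step 1:] Let $A\gets P$.
\item[Step 2:] Find a non-empty set $X\subseteq A$ with $m_A(X)=\rho(A)\cdot|X|$.
\item[Step 3:] Set $u_p\gets\rho(A)$ for all $p\in X$, and then $A\gets A\setminus X$.
\item[Step 4:] If $A\neq\emptyset$, go to Step 2. Otherwise, return $z\coloneqq u/H$.
\end{description}
\end{tcolorbox}
\caption{Approximating the (happy) nucleolus of a network game}
\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:happy}
We have $u(S)\le H\cdot\tsp(S)$ for all $S\subseteq P$.
\end{lemma}

\begin{proof}
Let $A_i$ and $X_i$ be the sets in Step 2 of iteration $i$. By the choice of $X_i$,
\[
u(S\cap X_i)\ =\ m_{A_i}(X_i)-\rho(A_i)\cdot|X_i\setminus S|\ \le\ m_{A_i}(X_i)-m_{A_i}(X_i\setminus S)\enspace.
\]
The right-hand side is the integral over $r$ of the number of $r$-clusters of $A_i$ that are contained in $X_i$ and meet $S$. Let $f(r)\le n$ be the total number of these clusters over all iterations, so that $u(S)\le\int_0^\infty f(r)\,\mathrm dr$.

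For fixed $r$, pick one player of $S$ from each of these clusters. An $r$-cluster of $A_i$ has distance greater than $r$ from the rest of $A_i\cup\{d\}$, which includes all players removed in later iterations. So the picked players and $d$ have pairwise distances greater than $r$. Hence $f(r)\ge j\geq 1$ implies $(j+1)\,r<\tsp(S)$, and
\[
\int_0^\infty f(r)\,\mathrm dr\ \le\ \sum_{j=1}^n\frac{\tsp(S)}{j+1}\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
The allocation $z$ is happy by Lemma~\ref{lem:happy} and \eqref{eq:network}. By Theorem~\ref{thm:density}, we have $y_p\le4u_p=4Hz_p$ for all $p$.

For the running time, note that the $r$-clusters of $A$, over all $r$, form a laminar family with fewer than $2n$ members. This family and the values of $m_A$ on it can be read off a minimum spanning tree of $A\cup\{d\}$ with $\mathcal O(n^2)$ operations. For any $X$, the value $m_A(X)$ is the sum of $m_A(C)$ over the maximal clusters $C\subseteq X$, and these are disjoint. So Step 2 can choose a cluster, or $X=A$ if no cluster exists. There are at most $n$ iterations.
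\end{proof}

\section{Routing With Capacities}\label{sec:cap}

A full vehicle cannot pick up further players, so \eqref{eq:network} fails for capacitated games. We use \eqref{eq:swap} instead. Call a tour $S$ \emph{$(p,r)$-local} if $p\in S$ and all $q\in S$ satisfy $w(p,q)\le r$ and $\dem(q)\ge\dem(p)$. In this section, let
\[
u_p\ \coloneqq\ \min\Big\{4r+\frac{2w(d,p)}{|S|}\ :\ r\ge0,\ S\text{ is a $(p,r)$-local tour}\Big\}\enspace.
\]
For each $p$, only $n$ values of $r$ matter. For given $r$, a largest local tour is found by adding eligible players in order of non-decreasing demand. So $u$ can be computed with $\mathcal O(n^3)$ operations.

\begin{lemma}\label{lem:capupper}
In a capacitated game, $\HN(p)\le u_p$ for all $p\in P$.
\end{lemma}

\begin{proof}
Let $S$ be a $(p,r)$-local tour. By \eqref{eq:swap} and happiness,
\[
|S|\cdot(\HN(p)-2r)\ \le\ \HN(S)\ \le\ \tsp(S)\ \le\ 2w(d,p)+2r|S|\enspace.\qedhere
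\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Part (a) is a special case of Theorem~\ref{thm:network}. In (c), every non-empty tour $T$ satisfies $z(T)\le\max_{p\in T}c(\{p\})\le\tsp(T)$, and $\HN(p)\le c(\{p\})$ holds by happiness.

For (b), we may assume $Q\le n$. Let $T$ be a tour with $\lambda\coloneqq\tsp(T)$, and let $j\ge1$ be an integer. Cutting an optimum closed walk into $4j$ pieces of equal length partitions $T$ into $4j$ groups of diameter at most $\frac\lambda{4j}$. Sort each group by non-increasing demand. A player $p$ that is not among the first $j-1$ of its group forms, together with its predecessors, a $(p,\frac\lambda{4j})$-local tour of size at least $j$. Since $2w(d,p)\le\lambda$, we get $u_p\le2\lambda/j$. This holds for all but at most $4j(j-1)=(2j-1)^2-1$ players of $T$.

Consequently, the $i$-th largest entry of $u$ on $T$ is at most $2\lambda/j(i)$, where $j(i)$ is the largest integer $j$ with $(2j-1)^2\le i$. Thus $z\coloneqq u/g$ is happy for $g\coloneqq\sum_{i=1}^Q2/j(i)$, and it is a $g$-approximation by Lemma~\ref{lem:capupper}. Let $J\coloneqq j(Q)$. Each value $j<J$ occurs $8j$ times in the sum, and $|2J-\sqrt Q|\le1$, so
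\[
g\ =\ 16(J-1)+\frac{2\,(Q-4J(J-1))}{J}\ =\ 8\sqrt Q-8+\frac{2\,(2J-\sqrt Q)^2}{J}\ \le\ 8\sqrt Q\enspace.\qedhere
\]
\end{proof}

If the players are dense, Lemma~\ref{lem:capupper} nearly determines the happy nucleolus. It is then close to the tariff behind the radial lower bound of Haimovich and Rinnooy Kan \cite{HR85}.

\begin{cor}\label{cor:plane}
Consider a capacitated game with zero demands, $Q\le n$, and Euclidean distances, where all players lie in the unit square. Then $z_p\coloneqq2w(d,p)/Q$ is happy and $\|\HN-z\|_1\le46\sqrt{Qn}$. If $Q=o(n^{1/3})$ and the average distance to the depot is at least a positive constant, this error is $o(\HV)$.
\end{cor}

\begin{proof}
The allocation $z$ is the one from Theorem~\ref{thm:main}(c), so it is happy and $z(P)\le\HV$. Let $r_p$ be the smallest radius within which $p$ has $Q$ players, including itself. Lemma~\ref{lem:capupper} gives $\HN(p)-z_p\le4r_p$. Together with $z(P)\le\HN(P)$, this yields $\|\HN-z\|_1\le8\sum_pr_p$.

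For $0<r\le\sqrt2$, the square can be split into at most $8/r^2$ cells of diameter at most $r$. Each cell contains fewer than $Q$ players with $r_p>r$. Therefore
\[
\sum_pr_p\ \le\ \int_0^\infty\min\{n,\,8Q/r^2\}\,\mathrm dr\ =\ 2\sqrt{8Qn}\enspace.
\]
The last statement follows from $\HV\ge z(P)=\Omega(n/Q)$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

An approximation algorithm can hedge between two possible answers by returning an average. So we need a problem with many possible answers, for which it is hard to rule out a single one.

\subsection{Threshold Instances and Switches}

Given a graph together with a Hamiltonian path, it is NP-complete to decide whether the graph has a Hamiltonian cycle. This is the \textsc{Restricted Hamiltonian Circuit} problem of Papadimitriou and Steiglitz \cite{PS77}.

\begin{definition}[Threshold instance]
A \emph{threshold instance} consists of integers $\nu\ge5$ and $k\ge2$ and instances $G_1,\dots,G_{k-1}$ of \textsc{Restricted Hamiltonian Circuit}, each with between $3$ and $\nu-2$ vertices. We are promised that there is an unknown \emph{threshold} $t\in\{1,\dots,k\}$ such that $G_i$ has a Hamiltonian cycle iff $i<t$.
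\end{definition}

\begin{lemma}\label{lem:exclude}
Let $k(\nu)\ge2$ be polynomially bounded and computable in time polynomial in $\nu$. Suppose that for all threshold instances with $\nu$ sufficiently large and $k=k(\nu)$, we can find an index in $\{1,\dots,k\}\setminus\{t\}$ in time polynomial in $\nu$. Then $\PeqNP$.
\end{lemma}

\begin{proof}
We decide whether a Boolean formula with $\mu$ variables is satisfiable. Read assignments as integers in $\{0,\dots,2^\mu-1\}$. For every $x$, we can efficiently construct an instance $G(x)$ that has a Hamiltonian cycle iff some assignment greater than $x$ is satisfying. Fix a sufficiently large $\nu$, polynomial in the size of the formula, such that all $G(x)$ have at most $\nu-2$ vertices.

We maintain a set $C$ of candidates that contains the largest satisfying assignment $x^*$, if there is one. Initially, $C$ contains all assignments. While $|C|\ge k$, split $C$ into consecutive parts $C_1<\dots<C_k$ of size at least $\frac{|C|}{2k}$, and let $G_i\coloneqq G(\max C_i)$ for $i<k$. This is a threshold instance: $x^*\in C_t$ if $x^*$ exists, and $t=1$ otherwise. So we can find an index $i\neq t$ and delete $C_i$ from $C$.

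After $\mathcal O(k\mu)$ rounds, fewer than $k$ candidates remain, and we test them all. We store $C$ as a union of intervals, whose number grows by at most one per round.
\end{proof}

In all reductions, we place the players on the vertices of a weighted graph and let $w$ be the shortest-path distance. Then $\tsp(S)$ is the length of a shortest closed walk in this graph that starts at $d$ and visits all players of $S$.

We encode an instance $G$ with Hamiltonian path $v_1,\dots,v_g$ by a \emph{switch}, which has two parameters $\Delta,R>0$. First, obtain $G^+$ from $G$ by adding a vertex $s$ adjacent only to $v_1$, and a vertex $a$ adjacent to $v_1$ and to all neighbors of $v_1$ in $G$. Let $b\coloneqq v_g$. The switch is the complete graph on $X\coloneqq V(G^+)$, in which edges of $G^+$ have length $2\Delta$ and all others have length $4\Delta$. Note that $|X|\le\nu$. Each \emph{terminal} $v\in\{s,a,b\}$ is joined to $d$ by an edge of length $R_v$, where
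\[
R_s\ =\ R_a\ =\ R\qquad\text{and}\qquad R_b\ =\ R+\Delta\enspace.
\]
We call $a$ and $b$ the \emph{exits}. If $G$ has a Hamiltonian cycle, then $a$ is \emph{open} and $b$ is \emph{closed}; otherwise, it is the other way around. The reductions add edges, called \emph{links}, from exits to vertices outside all switches. The links and the three edges to $d$ are the \emph{long} edges of the switch. We also write $X$ for the set of players placed on the switch.

A \emph{passage} is a walk inside $X$ that visits all vertices of $X$ and whose ends $v,v'$ are terminals. Its \emph{price} is its length plus $R_v+R_{v'}$. Let $\kappa_X$ be the minimum price of a passage. Clearly, $\tsp(X)\le\kappa_X$.

\begin{lemma}\label{lem:switch}
We have $2R\le\kappa_X\le2R+2\nu\Delta$, and $\kappa_X$ is attained by a passage from $s$ to the open exit. Every passage with an end at the closed exit has price at least $\kappa_X+\Delta$.
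\end{lemma}

\begin{proof}
Subtract $2R+2(|X|-1)\Delta$ from all prices. A passage that is not a Hamiltonian path of $G^+$ then has price at least $2\Delta$. Every Hamiltonian path of $G^+$ has $s$ as one end, because $s$ has degree one. If the other end is $b$, the price is $\Delta$, and $s,v_1,a,v_2,\dots,v_g$ is such a path. If the other end is $a$, the price is $0$, and such a path exists iff $G$ has a Hamiltonian cycle.
\end{proof}

\subsection{Uncapacitated Games}

Given a threshold instance, let
\[
L\coloneqq2^k\enspace,\qquad\Delta\coloneqq2L\enspace,\qquad R\coloneqq2\nu^2\Delta\enspace,\qquad M\coloneqq10k^2\nu^2\enspace.
\]
Take $M$ cycles, called \emph{rings}, that consist of $L$ unit edges each and meet only in $d$. Number the positions on a ring by $0,\dots,L$, where $0$ and $L$ are the depot. For $i=1,\dots,k$, the odd multiples of $2^{k-i}$ have \emph{level} $i$, and we place $4^{k-i}$ players on each of them. Let $P_i$ be the set of all players on level $i$.

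For each $i<k$, add a switch $X_i$ for $G_i$ with one player per vertex. Link its exit $a$ to all ring vertices of level at most $i$ by edges of length $R$; see Figure~\ref{fig:ring}. We have $n\le M4^k$, and $\sum_X\kappa_X\le k\cdot5\nu^2\Delta=ML/k$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.3]
\draw[thick] (0,0) -- (8,0);
\node[draw,rounded corners] (X1) at (4,1.5) {$X_1$ ($a$ open)};
\node[draw,rounded corners] (X2) at (4,-1.5) {$X_2$ ($a$ closed)};
\draw[very thick,green!40!black] (X1) -- (4,0);
\foreach \x in {2,4,6} \draw[thick,dashed,red!70!black] (X2) -- (\x,0);
\foreach \x in {0,8} \node[fill,inner sep=3.5pt,label=above:{$d$}] at (\x,0) {};
\node[circle,fill,inner sep=4pt,label=above right:{\small $16$}] at (4,0) {};
\foreach \x in {2,6} \node[circle,fill=blue!70!black,inner sep=2.8pt,label=above:{\small $4$}] at (\x,0) {};
\foreach \x in {1,3,5,7} \node[circle,fill,inner sep=1.5pt,label=above:{\small $1$}] at (\x,0) {};
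\end{tikzpicture}
\caption{One ring, cut open at the depot, for $k=3$ and $t=2$. Labels are numbers of players. The players on level $t$ (blue) pay at least half of the length of the ring.}
\label{fig:ring}
\end{figure}

The open exits force the levels below $t$ to pay nothing. Pairwise balance then shifts most of the cost to level $t$, which has more players than all later levels together.

\begin{lemma}\label{lem:rings}
The uncapacitated game above has a non-empty core, and $ML\le\HV\le(1+\frac1k)ML$. Moreover,
\[
\HN(P_i)=0\ \text{ for }i<t\enspace,\qquad\HN(P_t)\ge\tfrac12ML\enspace,\qquad\HN(P_{t+j})\le2^{-j}ML\ \text{ for }j\ge1\enspace.
\]
\end{lemma}

\begin{proof}
Call $d$ and the ring vertices of level less than $t$ \emph{anchors}. They divide the rings into \emph{segments} of length $\ell\coloneqq2^{k-t+1}$, whose midpoints have level $t$. The players of a segment are those on its interior vertices. Every link into the interior of a segment starts at a closed exit. Every anchor other than $d$ is linked to the open exit of $X_{t-1}$.

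We call an allocation $y\ge0$ \emph{regular} if it has the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item For every switch $X$, we have $y(X)=\kappa_X$, and each player of $X$ pays at least $(2\nu+1)\Delta$.
\item Players on anchors pay nothing, and the players of each segment pay $\ell$ in total.
\item For every segment and every integer $0\le h<\ell$, its players within $h$ edges of a fixed end pay at most $2h$ in total.
\end{enumerate}

\emph{Claim: A regular $y$ is happy. If $q$ is a player on the midpoint of a segment and $p$ is another player of that segment, then $\sigma_{qp}(y)\ge y_p$.}

Let $S$ be a coalition and $W$ an optimum closed walk for $S$. We write $\excess(S,y)$ as a sum of \emph{contributions} of the segments and switches. The contribution of each is the length of $W$ on its edges, including long edges for a switch, minus the payments of its players in $S$. A segment is \emph{damaged} if $W$ uses a link into its interior.

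Consider an undamaged segment. Either $W$ uses all of its edges, or $W$ reaches $h$ and $h'$ edges deep from the two ends and traverses these edges at least twice. By (R2) in the first case and (R3) in the second, the contribution is nonnegative. If $W$ visits the midpoint, it has length at least $\ell$ on the segment in both cases. So if $q\in S$ and $p\notin S$ belong to this segment, the contribution is at least $y_p$.

A damaged segment contributes at least $-L$, and at least $y_p-L$ if it contains $p\notin S$. It therefore suffices to show that each switch $X$ contributes at least $L$ times the number of traversals of links at its closed exit. Let $W$ enter $X$ exactly $j$ times, so that it makes $2j$ traversals of long edges of $X$. The case $j=0$ is trivial.
\begin{itemize}
\item If $j\ge2$, the contribution is at least $2jR-\kappa_X\ge j(R-\nu\Delta)\ge2jL$.
\item If $j=1$ and $W$ misses a vertex of $X$, it is at least $2R-\kappa_X+(2\nu+1)\Delta\ge\Delta=2L$.
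\item Otherwise, $W$ traverses $X$ by a passage, and the contribution is at least its price minus $\kappa_X$. By Lemma~\ref{lem:switch}, this is nonnegative, and at least $2L$ if the passage has an end at the closed exit.
\end{itemize}
This proves the claim.

\emph{The core is non-empty.} Spread $\kappa_X$ evenly over each switch $X$, and $\ell$ evenly over the players on each midpoint. Since $\kappa_X/|X|\ge2R/\nu=4\nu\Delta$, this allocation is regular and thus happy. Its total value is $ML+\sum_X\kappa_X$, which is at least $c(P)$ because we can serve each ring and each switch separately. So it lies in the core, and the bounds on $\HV$ follow.

\emph{The happy nucleolus is regular.} Let $y\coloneqq\HN\ge0$. Each ring pays at most $L$ and each switch $X$ at most $\kappa_X$. These bounds sum to $y(P)$, so all of them are tight. Some player of $X$ pays at least $4\nu\Delta$. By \eqref{eq:swap}, all of them pay at least $(4\nu-8)\Delta\ge(2\nu+1)\Delta$. This is (R1).

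On a fixed ring, let $y[x,x']$ be the total payment at positions $x,\dots,x'$. If $x$ is an anchor, then
\begin{equation}\label{eq:prefix}
y[0,x+h]\ \le\ x+2h\quad(0\le h\le L-x)\enspace,\qquad y[x-h,L]\ \le\ L-x+2h\quad(0\le h\le x)\enspace.
\end{equation}
By symmetry, it suffices to check the first inequality. For $x\in\{0,L\}$, it follows directly from happiness. Otherwise, walk from $d$ through $X_{t-1}$ by a cheapest passage, take the link to $x$, go on to $x+h$, and return along the ring to position $0$. This walk has length $\kappa_{X_{t-1}}+x+2h$, and $X_{t-1}$ pays $\kappa_{X_{t-1}}$, so happiness yields the inequality.

For $h=0$, the two inequalities add up to $L+y[x,x]\le L$. Hence $y[x,x]=0$, $y[0,x]=x$ and $y[x,L]=L-x$ for every anchor $x$. This gives (R2), and subtracting these equations from \eqref{eq:prefix} gives (R3).

\emph{Level $t$ pays at least half.} Let $p$ and $q$ be as in the claim. Pairwise balance, monotonicity and $y(P)=c(P)$ imply
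\[
y_p\ \le\ \sigma_{qp}(y)\ =\ \sigma_{pq}(y)\ \le\ \excess(P\setminus\{q\},y)\ \le\ y_q\enspace.
\]
A segment has $4^{k-t}$ players on its midpoint and $2^j\cdot4^{k-t-j}=2^{-j}\cdot4^{k-t}$ players on level $t+j$. Thus $y(P_{t+j})\le2^{-j}y(P_t)$. As the levels $t,\dots,k$ pay $ML$ in total, the remaining statements follow.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Let $k\coloneqq\gamma\lceil\log_2\nu\rceil$ for an integer constant $\gamma$. Then the game has size polynomial in $\nu$. Since $\ln4<\frac32$, we can choose $\gamma$ so large that
\[
\ln n\ \le\ k\ln4+\ln(10k^2\nu^2)\ \le\ \tfrac32(k-1)\enspace.
\]
Let $z$ be an $\alpha$-approximation with $\alpha\le\frac13\ln n\le\frac{k-1}2$. Then $z\ge0$ and $z(P)\le\HV$, so by Lemma~\ref{lem:rings},
\[
\min_iz(P_i)\ \le\ \frac{\HV}k\ \le\ \frac{k+1}{k^2}\,ML\ <\ \frac{ML}{k-1}\ \le\ \frac{ML}{2\alpha}\ \le\ z(P_t)\enspace.
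\]
An index attaining the minimum is thus different from $t$, and Lemma~\ref{lem:exclude} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
(a) For $k=2$, every instance $G_1$ satisfies the promise. If $G_1$ has a Hamiltonian cycle, then $t=2$ and all players in $P_1$ pay zero. Otherwise, $t=1$. Then each of them pays a positive amount, because it pays at least as much as any other player of its ring.

(b) Choose an integer $j\geq 0$ with $2^{-j}\le\varepsilon/4$ and a constant $k>4(j+1)/\varepsilon$. Let $U_i\coloneqq P_i\cup\dots\cup P_{\min\{i+j,k\}}$. By Lemma~\ref{lem:rings}, $\HN(P\setminus U_t)\le2^{-j}ML+ML/k\le\frac\varepsilon2\HV$.

Suppose that $\|z-\HN\|_1\le(1-\varepsilon)\HV$. We may assume $z\ge0$. Then $\sum_p\min\{z_p,\HN(p)\}\ge\varepsilon\HV$, so $z(U_t)\ge\frac\varepsilon2\HV$. On the other hand, $z(P)\le2\HV$ and each player lies in at most $j+1$ of the sets $U_i$. Hence $\min_iz(U_i)\le2(j+1)\HV/k<\frac\varepsilon2\HV$, and we have again found an index different from $t$.
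\end{proof}

\subsection{Capacitated Games}

With capacities, a switch can fill all but one of the places in a vehicle. It then limits the share of each player that it could take along. We use both kinds of exits to limit all groups of players except the one with index $t$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Given a threshold instance with $k=\nu$, let $Q\coloneqq k^2$, $\Delta\coloneqq k$, $R\coloneqq Q^3$ and $M\coloneqq8R$. All demands are zero.

Take $M$ \emph{blocks}. Each is a complete graph on $k$ \emph{sites} with edges of length $k$. Every site hosts $k$ players and is joined to $d$ by an edge of length $Q/2$. Let $P_i$ consist of the players on the $i$-th sites of all blocks.

For each $i<k$, add two switches $X_i$ and $X_i'$ for $G_i$. Each hosts $Q-1$ players, at least one per vertex. Link exit $a$ of $X_i$ to all $i$-th sites, and exit $b$ of $X_i'$ to all $(i+1)$-th sites. A link at exit $v$ has length $R_v-Q/2+1$. The $i$-th sites are linked to the open exit of $X_i$ if $i<t$, and to the open exit of $X'_{i-1}$ if $i>t$. The $t$-th sites are linked only to closed exits. Note that $\kappa_X\le2R+2Q$ for every switch $X$.

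Let $y^*$ charge $\kappa_X/(Q-1)$ to each player of a switch $X$, $k$ to each player in $P_t$, and $1$ to everybody else. We show that $y^*$ is happy. Let $T$ be a tour and $W$ an optimum closed walk for $T$. We distinguish cases by the number of traversals of long edges, which is even for every switch.
\begin{itemize}
\item \emph{None.} A trip from $d$ to $d$ through $j\ge1$ distinct sites of a block has length at least $Q+(j-1)k$. The players on these sites pay at most this amount.
\item \emph{At least four.} Then $W$ has length at least $4R-2Q$, whereas $y^*(T)\le\frac Q{Q-1}(2R+2Q)\le3R+3Q\le4R-2Q$.
\item \emph{Two, at a switch $X\not\subseteq T$.} Then $W$ has length at least $2R-Q$, whereas
\[
y^*(T)\ \le\ \kappa_X-\frac{\kappa_X}{Q-1}+Qk\ \le\ 2R+2Q-2Q^2+Qk\ \le\ 2R-Q\enspace.
\]
\item \emph{Two, at a switch $X\subseteq T$.} Then $T$ contains at most one further player $p$, and $p$ is on a site. The walk consists of a passage and two connections from $d$ to its ends. A connection to the terminal $v$ has length at least $R_v$, and at least $R_v+1$ if it visits a site. This settles the cases $T=X$ and $p\notin P_t$.

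Let $p\in P_t$, and let the connection to $v$ visit $p$. If $v$ is the closed exit, the passage has price at least $\kappa_X+k$. If not, then $v$ has no link to the site of $p$. The connection then needs an additional edge of length at least $k$, so its length is at least $R_v+k$. Either way, $W$ has length at least $\kappa_X+k=y^*(T)$.
\end{itemize}

Each block is a tour of length at most $Q+(k-1)k$, and each switch $X$ is a tour of length at most $\kappa_X$. These are exactly their payments under $y^*$. So $y^*$ lies in the core, and $\HN$ charges the same totals to all blocks and switches. In particular,
\[
\HV\ =\ M(2Q-k)+\sum_X\kappa_X\ \le\ M(2Q-k)+8kR\ =\ 2MQ\enspace.
\]
A player $p\in P_i$ with $i\neq t$ is linked to the open exit of some switch $X$. Then $X\cup\{p\}$ is a tour of length at most $\kappa_X+1$, so $\HN(p)\le1$. It follows that $\HN(P_t)\ge MQ\ge\HV/2$.

An $\alpha$-approximation $z$ with $\alpha<\frac12\sqrt Q=\frac k2$ therefore satisfies $z(P_t)>\HV/k\ge\min_iz(P_i)$, and Lemma~\ref{lem:exclude} applies.
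\end{proof}

\subsection{Games With Conflicts}

Conflicts between players invalidate \eqref{eq:swap}. We can then concentrate the cost of a site on a single player.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(c)]
Given a threshold instance with $k=\nu+1$, let $Q\coloneqq k$, $\Delta\coloneqq2$ and $R\coloneqq3\nu^2$. Place players $p_1,\dots,p_k$ on one site, joined to $d$ by a unit edge. For each $i<k$, add two switches $X_i$ and $X_i'$ for $G_i$ with one player per vertex. Link exit $a$ of $X_i$ and exit $b$ of $X_i'$ to the site, where a link at exit $v$ has length $R_v-1$.

Two players are in conflict unless both belong to one of the sets $\{p_1,\dots,p_k\}$, $X_i\cup\{p_i\}$ or $X_i'\cup\{p_{i+1}\}$. The tours are the conflict-free coalitions. They are exactly the subsets of these sets, and so contain at most $Q$ players.

Let $y^*$ spread $\kappa_X$ evenly over each switch $X$, charge $2$ to $p_t$, and charge nothing to the other $p_i$. We check happiness. A non-empty tour on the site has length $2$. A tour that meets a switch $X$ without containing it has length at least $2R$ and pays at most $\kappa_X-2R/\nu+2\le2R$.

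Now let $T\supseteq X$ be a tour. A walk with at least four traversals of long edges has length at least $4R-4\ge\kappa_X+2$. Any other walk for $T$ consists of a passage and two connections, and has length at least $\kappa_X$. If $p_t\in T$, then the linked exit of $X$ is closed. The walk then either uses this exit or makes a round trip between $d$ and the site, so its length is at least $\kappa_X+2$. Thus $y^*$ is happy.

As before, $y^*$ lies in the core, and $\HN$ charges $2$ to the site and $\kappa_X$ to each switch $X$. For $i\neq t$, the player $p_i$ forms a tour of length at most $\kappa_X$ with a switch $X$ whose linked exit is open. So $\HN(p_i)=0$ for $i\neq t$, and $\HN(p_t)=2$. An $\alpha$-approximation $z$ with $\alpha<k$ has $z_{p_t}>2/k$, while happiness of the site gives $\min_iz_{p_i}\le2/k$. Lemma~\ref{lem:exclude} completes the proof.
\end{proof}

\section{Future Research Directions}

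Our hard instances use general metrics, and Corollary~\ref{cor:plane} shows that geometry can help. We do not know whether a constant-factor approximation exists for all instances in the Euclidean plane, with or without capacities. For Steiner tree games, we have the logarithmic upper bound but no matching lower bound.

The upper bound for capacitated games uses happiness, so it does not cover the nucleolus when the core is empty. Similarly, Theorem~\ref{thm:density} uses monotonicity, so it does not cover spanning tree games in which a coalition may only use its own vertices. It would be interesting to settle these two cases.

Finally, Theorem~\ref{thm:density} and Lemma~\ref{lem:capupper} give upper bounds on individual shares that are cheap to compute. They could be added as constraints to heuristics such as the one in \cite{EE25}, or used to detect errors on instances too large for exact computation. We have not tested this experimentally.

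\end{document}
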